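\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\clip}{C_{\textup{clip}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Ltwo}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Acc}{Acc}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}

\title{Privacy for Free in Loss, but Not in Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bombari and Mondelli proved that differentially private gradient descent (DP-GD) matches the test loss of gradient descent (GD) in over-parameterized random features models trained on $n$ samples in dimension $d$, when $d\ll n\ll d^{3/2}$. Their explanation is that the loss of GD sits on a plateau, so there are samples to spare. We ask whether privacy is then also free in test \emph{accuracy}, and we find a threshold inside the plateau. Under their assumptions on the data and the activation, privacy is free in loss for all $d\ll n\ll d^2$. If $n\ll d^{5/3}$, DP-GD also predicts the same label as GD on a $1-o(1)$ fraction of the test points. If $d^{5/3}\ll n\ll d^2$, then for activations such as $\tanh$ there are distributions satisfying the same assumptions on which GD has accuracy $1-o(1)$, while \emph{every} differentially private algorithm has accuracy $1/2+o(1)$. For ReLU, such distributions exist whenever $d\ll n\ll d^2$. On these distributions the gap is absent at moderate over-parameterization, and it appears when the model is made wider.
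\end{abstract}

\section{Introduction}

Differential privacy (DP) \cite{DMNS} limits what a trained model can reveal about any one training sample. The usual way to enforce it is DP-GD \cite{Abadi}, which clips the gradients, adds noise to them and stops early. The cost of these changes is measured against the model that ordinary GD would have produced from the same data.

Bombari and Mondelli \cite{BM} showed that this cost can vanish in a heavily over-parameterized model. They consider $p=\Omega(n^2)$ random features and $n$ sub-Gaussian samples in dimension $d$, with $d\ll n\ll d^{3/2}$. They prove that DP-GD and GD have the same quadratic test loss up to $o(1)$, even for a vanishing privacy budget. They also propose a general explanation. The test loss of GD stops improving once $n\gg d$, and it stays on a plateau until $n$ reaches a higher power of $d$. On a plateau most samples appear to be redundant, and they can be spent on privacy.

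Private classifiers, however, are compared by their test accuracy, and the two experiments that motivate \cite{BM} plot accuracy too. Accuracy depends only on the sign of the prediction. A component of the predictor that is too small to move the loss may still decide its sign, so GD may keep learning while its loss is flat. Are the samples on the plateau really redundant? And when privacy is free in loss, does the private model classify as well as the non-private one?

\subsection{Main contribution}

We answer both questions in the model of \cite{BM},
\begin{equation}\label{eq:rf}
f_\theta(x)=\varphi(x)^\top\theta,\qquad \varphi(x)=\phi(Vx),\qquad \ell(x,y,\theta)=(f_\theta(x)-y)^2,
\end{equation}
where $V\in\R^{p\times d}$ is a frozen Gaussian matrix. The answer changes at a sample size that cannot be seen in the limiting test loss.

\begin{theorem*}[main result -- informal]
Let $p=\Omega(n^2)$, $\varepsilon=\Theta(1)$, $\delta=1/n$ and $\phi=\tanh$. Consider binary labels and data satisfying the assumptions of \cite{BM}.
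\begin{enumerate}
\item If $d\ll n\ll d^2$, then DP-GD and GD have the same test loss up to $o(1)$.
\item If $d\ll n\ll d^{5/3}$, then they also have the same test accuracy up to $o(1)$.
\item If $d^{5/3}\ll n\ll d^2$, then there is a random distribution on which GD has accuracy $1-o(1)$ and every $(\varepsilon,\delta)$-DP algorithm has accuracy $1/2+o(1)$.
\end{enumerate}
For ReLU, the third statement holds in the whole range $d\ll n\ll d^2$.
\end{theorem*}

The exponent $5/3$ arises as follows. On the plateau, GD returns the least squares linear predictor plus a small non-linear correction. The linear predictor has sampling noise of order $\sqrt{d/n}$. The correction has size at most $n/d^2$, up to logarithms. While $n/d^2\ll\sqrt{d/n}$, the sampling noise keeps the correction from deciding the sign, and DP-GD reproduces the linear predictor accurately enough to have the same sign. Once $n/d^2\gg\sqrt{d/n}$, the correction can decide the sign. We construct distributions on which it is a cubic form that predicts the label almost perfectly. GD picks up this form as a side effect of interpolating the labels, whereas a private learner needs $n\varepsilon=\Omega(d^2)$ to gain any constant advantage.

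A plateau in the loss therefore does not imply a surplus of samples. Moreover, over-parameterization can raise the cost of privacy. On the same distributions, an over-parameterized model with $n\ll p\ll d^2$ is at chance level however it is trained, so privacy costs nothing. Widening the model makes GD almost perfect and leaves all private algorithms at chance level.

Section \ref{sec:related} reviews related work, and Section \ref{sec:dpgd} defines the algorithms. Section \ref{sec:main} states the results and Section \ref{sec:proof} proves them. Three estimates on random kernels are proved in Appendix \ref{app}.

\section{Related work}\label{sec:related}

\paragraph{Private learning in high dimensions.}
The closest work is \cite{BM}, which bounds the difference between the test losses of DP-GD and GD by
\begin{equation}\label{eq:BM}
\tO\Big(\frac{d}{n\varepsilon}+\sqrt{\frac dn}+\sqrt{\frac{n}{d^{3/2}}}\Big).
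\end{equation}
We improve this to $\tO(d/(n\varepsilon)+d/n+n/d^2)$. The improvement is needed for our question, because comparing signs requires an error below $\sqrt{d/n}$. Later work gives precise results for private linear models with $n$ proportional to $d$ \cite{DTZ,BLSM}. The classification error of private gradient methods has been studied for two-layer convolutional networks \cite{SWZC,XC}. Those analyses concern particular algorithms, while our lower bound covers all private algorithms.

\paragraph{Plateaus and classification.}
The linear behavior of inner-product kernels goes back to \cite{EK}. The sequence of plateaus was established on the sphere and the hypercube in \cite{GMMM,MMM}. Kernel approximations for more general data appear in \cite{WZ,KRM}, and we use the decoupling approach of \cite{KRM}. We also need a second moment bound for cubic forms of sub-Gaussian vectors. Sharp bounds of this kind are due to Chen and Sanz-Alonso \cite{CS}, and Talagrand's comparison theorem was applied to sub-Gaussian moment tensors in \cite{DHPT}. We include a short proof of the weaker version that we use, and claim no novelty for it. Muthukumar et al.\ \cite{Muthu} discovered that an interpolator can classify well while its quadratic loss is trivial; see also \cite{McRae}. Our construction exhibits their phenomenon in a random features model on well-conditioned data. What we add is the sample size at which it first separates GD from private learning.

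\paragraph{Lower bounds.}
There are classification problems on which every accurate learner has to memorize its data, which rules out privacy \cite{Brown,FKL}. These results do not concern random features or the plateau. Here the data have to satisfy the assumptions under which privacy is free in loss, and the successful learner has to be GD itself. Our lower bound uses fingerprinting \cite{BUV} in the form of the score attack \cite{CWZ}. We apply it to the accuracy of the output, so that no restriction on the form of the predictor is needed.

\section{Differentially Private Gradient Descent}\label{sec:dpgd}

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\P(\mathcal A(\mathcal D)\in S)\le e^\varepsilon\P(\mathcal A(\mathcal D')\in S)+\delta$ for every event $S$ and all datasets $\mathcal D,\mathcal D'$ that differ by the replacement of one sample.

Let $X\in\R^{n\times d}$ and $\Phi\in\R^{n\times p}$ have rows $x_i$ and $\varphi(x_i)$, and let $Y\in\R^n$ contain the labels. Started at zero with a small step size, GD converges to $\theta^*=\Phi^+Y$. DP-GD starts at $\theta_0=0$ and iterates
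\begin{equation}\label{eq:dpgd}
\theta_{t+1}=\theta_t-\frac\eta n\sum_{i=1}^n\frac{\nabla\ell(x_i,y_i,\theta_t)}{\max\{1,\norm{\nabla\ell(x_i,y_i,\theta_t)}/\clip\}}+\sqrt\eta\,\frac{2\clip}{n}\,\sigma\,\mathcal N(0,I_p).
\end{equation}
Let $\delta\in(0,1)$, $0<\varepsilon<8\log(1/\delta)$ and $\bar\varepsilon=\varepsilon/\sqrt{\log(1/\delta)}$. We use the hyper-parameters of \cite{BM},
\begin{equation}\label{eq:hyper}
\eta T=\frac{d\log^2n}{p},\qquad \clip=\sqrt p\log^2n,\qquad \sigma=\frac{\sqrt{8\eta T}}{\bar\varepsilon},
\end{equation}
with any number of steps $T\ge\log^3n$. Then $\theta_T$ is $(\varepsilon,\delta)$-DP \cite[Proposition 3.2]{BM}.

We write $f^*=f_{\theta^*}$ and $f^p=f_{\theta_T}$ for the two predictors. We compare both with the least squares linear predictor
\[
f^{\rm lin}(x)=x^\top\hat\beta,\qquad \hat\beta=X^+Y.
\]
For a fresh sample $(x,y)$, the test loss and the test accuracy of $f$ are
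\[
\mathcal R(f)=\E_{x,y}(f(x)-y)^2,\qquad \Acc(f)=\P_{x,y}(\sign f(x)=y),
\]
where $\sign 0=1$. The norm $\Ltwo{\cdot}$ is also taken over the fresh sample.

\section{Main result}\label{sec:main}

We let $d\to\infty$. The activation is fixed, and everything else may depend on $d$. We write $a\ll b$ if $a\log^Cd=o(b)$ for every constant $C$. For a random $Z$, we write $Z=O(a)$ or $Z=\tO(a)$ if, for some constant $C$, respectively $|Z|\le Ca$ or $|Z|\le a\log^Cd$ with probability $1-o(1)$. We write $Z=o(a)$ if $Z/a\to0$ in probability. The entries of $V$ are i.i.d.\ $\mathcal N(0,1/d)$ and independent of the data.

\begin{assumption}[Data distribution]\label{a:data}
The samples are i.i.d.\ copies of $(x,y)$, where $|y|\le1$ and $\norm x=\sqrt d$. The vector $x$ has sub-Gaussian norm $O(1)$, and $\Sigma=\E[xx^\top]$ has smallest eigenvalue $\Omega(1)$.
\end{assumption}

This is the data assumption of \cite{BM}. It allows dependent coordinates and an arbitrary relation between inputs and labels.

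\begin{assumption}[Activation function]\label{a:act}
The function $\phi$ is Lipschitz and not affine. Its coefficients in the orthonormal Hermite basis satisfy $\mu_0=\mu_2=0$ and $\mu_1\ne0$.
\end{assumption}

This is also taken from \cite{BM}, where $\mu_2=0$ is adopted for convenience. For accuracy, that condition turns out to be essential.

\begin{assumption}[Parameter scaling]\label{a:scale}
$d\ll n\ll d^2$ and $p=\Omega(n^2)$.
\end{assumption}

The upper limit on $n$ in \cite{BM} is $d^{3/2}$, up to logarithms. We put no upper limit on $p$.

\begin{theorem}\label{thm:free}
Let Assumptions \ref{a:data}, \ref{a:act} and \ref{a:scale} hold, and let $\bar\varepsilon\gg d/n$. Then
\begin{equation}\label{eq:loss}
|\mathcal R(f^p)-\mathcal R(f^*)|=\tO\Big(\frac{d}{n\bar\varepsilon}+\frac dn+\frac n{d^2}\Big)=o(1).
\end{equation}
If in addition $y\in\{\pm1\}$, $n\ll d^{5/3}$ and $\bar\varepsilon\gg\sqrt{d/n}$, then
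\begin{equation}\label{eq:agree}
\P_x\big(\sign f^p(x)=\sign f^*(x)=\sign f^{\rm lin}(x)\big)=1-o(1).
\end{equation}
In particular, $\Acc(f^p)=\Acc(f^*)+o(1)$.
\end{theorem}

The next theorem shows that no private algorithm can extend the accuracy guarantee beyond $d^{5/3}$. Case (i) includes $\tanh$, which satisfies Assumption \ref{a:act}. Case (ii) includes ReLU.

\begin{theorem}\label{thm:notfree}
Let Assumption \ref{a:scale} hold, and let $\phi$ be Lipschitz with $\mu_1\neq0$. Suppose that
\[
\text{(i) }\ \mu_2=0,\ \mu_3\ne0\text{ and }n\gg d^{5/3},\qquad\text{or}\qquad\text{(ii) }\ \mu_2\ne0.
\]
Then there are distributions $P_W$ with labels in $\{\pm1\}$, indexed by a standard Gaussian matrix $W$, such that the following hold when the training and test data come from $P_W$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $P_W$ satisfies Assumption \ref{a:data} with absolute constants.
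\item[(b)] $\mathcal R(f^*)=1+o(1)$ and $\Acc(f^*)=1-o(1)$. Moreover, $\mathcal R(\Lambda f^*)=o(1)$ for a deterministic number $\Lambda>0$.
\item[(c)] Let $f$ be the output of any $(\varepsilon,\delta)$-DP algorithm with $\varepsilon=O(1)$ and $\delta=O(1/n)$. Then $\Acc(f)=1/2+o(1)$ and $\mathcal R(f)\ge1-o(1)$.
\item[(d)] There is $p_0\gg n$, of order $d^2$ in case (i), such that if the model has $p=o(p_0)$ features instead, then $\sup_{\theta}|\Acc(f_\theta)-1/2|=o(1)$.
\end{enumerate}
\end{theorem}

The algorithm in (c) may know $V$ and the family $(P_W)$, may have unbounded running time, and may output any measurable function. By (b) and (c), multiplying the baseline by a number that does not depend on the data raises the cost of privacy in \emph{loss} to $1-o(1)$.

In case (i) the family does not depend on $n$, so a single distribution shows the whole transition. The loss of GD is $1+o(1)$ for all $d\ll n\ll d^2$. Its accuracy jumps from $1/2$ to $1$ at $n=d^{5/3}$, and the best private accuracy makes the same jump at $n=d^2$. The remaining parts of this picture are verified at the end of Section \ref{sec:lower}.

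\section{Proofs of Theorems \ref{thm:free} and \ref{thm:notfree}}\label{sec:proof}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and operator norms, and $C,c$ for positive constants that may change between lines. The standard facts (F1)--(F5) are stated in Appendix \ref{app}. By (F1), $\hat\Sigma=X^\top X/n$ satisfies $cI\preceq\hat\Sigma\preceq CI$ with probability $1-o(1)$, and hence $\norm{\hat\beta}=O(1)$. We often use that $\Ltwo{x^\top\beta}\le C\norm\beta$, and that $\E|Z|\le a$ implies $Z=\tO(a)$.

\subsection{Technical outline}

The first two lemmas compare each algorithm with least squares. The third shows that least squares rarely makes a prediction much smaller than $\sqrt{d/n}$, whatever the distribution of the labels.

\begin{lemma}\label{l:gd}
Under Assumptions \ref{a:data}--\ref{a:scale}, $\Ltwo{f^*-f^{\rm lin}}=\tO(d/n+n/d^2)$.
\end{lemma}

\begin{lemma}\label{l:dp}
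Under Assumptions \ref{a:data}--\ref{a:scale}, $\Ltwo{f^p-f^{\rm lin}}=\tO(d/n+d^{-1/2}+d/(n\bar\varepsilon))$.
\end{lemma}

\begin{lemma}\label{l:margin}
Let Assumptions \ref{a:data} and \ref{a:scale} hold, with $y\in\{\pm1\}$. For every deterministic $u=o(\sqrt{d/n})$, we have $\P(|f^{\rm lin}(x)|\le u)=o(1)$, where the probability is over the training set and $x$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Put $e=d/(n\bar\varepsilon)+d/n+n/d^2$. The geometric mean of the last two terms is $d^{-1/2}$, so both $f^*$ and $f^p$ are within $\tO(e)$ of $f^{\rm lin}$ in $L^2$. Since $\Ltwo{f^{\rm lin}}=O(1)$, Cauchy--Schwarz gives \eqref{eq:loss}. Under the additional conditions, $e\ll\sqrt{d/n}$. Choose $u$ with $e\ll u\ll\sqrt{d/n}$. By Chebyshev's inequality, $f^*(x)$ and $f^p(x)$ are within $u$ of $f^{\rm lin}(x)$ with probability $1-o(1)$. Lemma \ref{l:margin} now gives \eqref{eq:agree}.
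\end{proof}

We next construct the distributions of Theorem \ref{thm:notfree}. Let $q=3$ in case (i) and $q=2$ in case (ii). Set
\[
k=\lfloor d/q\rfloor,\qquad m=d-(q-1)k,\qquad N=k^{q-1},\qquad
s^2=\begin{cases}k^{-2}&\text{if }q=3,\\ n^{-1}(d/n+n/d^2)^{1/4}&\text{if }q=2.\end{cases}
\]
In both cases, for large $d$,
\begin{equation}\label{eq:s}
s^2N\le1,\qquad s^2d^q\gg1,\qquad \sqrt{\frac dn}+\sqrt{\frac n{d^q}}+\frac{n}{d^{1+q/2}}\ll ns^2\ll1.
\end{equation}
For $W\in\R^{m\times N}$ with rows $W_l$, a sample from $P_W$ is drawn as follows. Take $y$ uniform in $\{\pm1\}$ and $a_1,\dots,a_{q-1}$ uniform on the sphere of radius $\sqrt k$ in $\R^k$, all independent. Put
\[
z=a_1\otimes\dots\otimes a_{q-1}\in\R^N,\qquad \xi=sWz\in\R^m.
\]
Given these variables, draw independent signs $b_1,\dots,b_m$ with $\E[b_l\mid y,z]=y\tanh\xi_l$. The input is $x=(a_1,\dots,a_{q-1},b)\in\R^d$, which has $q$ blocks. Note that $\E[zz^\top]=I$ and $\norm z^2=N$.

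\begin{lemma}\label{l:hard}
In the setting of Theorem \ref{thm:notfree}, statement (a) holds, and $\Ltwo{\Lambda f^*-y}=o(1)$ for a deterministic positive $\Lambda=\Theta(1/(ns^2))$.
\end{lemma}

For $g:\R^d\to[-1,1]$, let $\cor_W(g)=\E_{P_W}[y\,g(x)]$.

\begin{lemma}\label{l:lower}
Let $W$ be standard Gaussian and $\mathcal D\sim P_W^n$. If $\mathcal A$ is $(\varepsilon,\delta)$-DP and returns a function with values in $[-1,1]$, then
\begin{equation}\label{eq:dplower}
\E\big[\cor_W(\mathcal A(\mathcal D))^2\big]\le s^2+2ns^2\big(\sinh\varepsilon+4\delta d^{q/2}\big).
\end{equation}
If $\mathcal G$ is a fixed class of $\{\pm1\}$-valued functions with VC dimension at most $v\ge1$, then
\begin{equation}\label{eq:vc}
\E\sup_{g\in\mathcal G}|\cor_W(g)|\le Cs\sqrt v.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:notfree}]
Lemma \ref{l:hard} gives (a). It also gives (b), because $\Lambda\to\infty$ and $1-\Acc(f^*)\le\mathcal R(\Lambda f^*)$. In (c) we have $\delta d^{q/2}=o(1)$, so the right side of \eqref{eq:dplower} is $O(ns^2)=o(1)$. Apply this bound, conditionally on $V$, to $\sign f$ and to the truncation $\bar f$ of $f$ to $[-1,1]$. Then (c) follows from
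\[
\Acc(f)=\tfrac12+\tfrac12\cor_W(\sign f),\qquad \mathcal R(f)\ge\mathcal R(\bar f)\ge1-2\cor_W(\bar f).
\]
For (d), take $p_0=s^{-2}$ and apply \eqref{eq:vc} to $\{\sign f_\theta:\theta\in\R^p\}$, which has VC dimension at most $p$.
\end{proof}

\subsection{Analysis of the interpolator}\label{sec:interp}

The expansion in this section is used for both theorems, so we allow $\mu_0,\mu_2\ne0$. As above, $q=2$ if $\mu_2\neq0$ and $q=3$ otherwise. With $t=x^\top x'/d$, the Hermite expansion gives
\[
\frac1p\E_V[\varphi(x)^\top\varphi(x')]=\sum_{l\ge0}\mu_l^2t^l=c_0+\mu_1^2t+h(x,x'),
\]
where
\[
c_0=\mu_0^2+\frac{\mu_2^2}d,\qquad h(x,x')=\mu_2^2\Big(t^2-\frac1d\Big)+\sum_{l\ge3}\mu_l^2t^l.
\]
The diagonal value $\nu=h(x,x)$ is $\Theta(1)$ and does not depend on $x$. We have $|h|\le C(|t|^q+d^{-q/2})$, and $\sqrt d\,t$ is sub-Gaussian for each fixed $x$. Hence
\begin{equation}\label{eq:hmom}
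\sup_x\E_{x'}h(x,x')^2\le Cd^{-q},\qquad \E\max_{i\ne j}h(x_i,x_j)^2=\tO(d^{-q}).
\end{equation}
Let $\mathbf h(x)=(h(x,x_i))_{i\le n}$. Let $H$ be the matrix with entries $h(x_i,x_j)$ off the diagonal and zeros on it. Let $\lambda$ be the norm of the integral operator with kernel $h$ on $L^2$, and put
\[
\rho=n\lambda+\sqrt{n/d^q}.
\]
Lemma \ref{l:off} shows that
\begin{equation}\label{eq:off}
\norm H=\tO(\rho),\qquad \sup_{\norm u=1}\Ltwo{\mathbf h^\top u}=\tO(\rho/\sqrt n).
\end{equation}

We work under the following condition.
\begin{quote}
(G) Assumptions \ref{a:data} and \ref{a:scale} hold; $\phi$ is Lipschitz and not affine, with $\mu_1\ne0$; $\rho\ll1$; and either $c_0=0$ or $\E x=0$.
\end{quote}
Put $\bar x=x$ if $c_0=0$, and $\bar x=(1,x)$ otherwise. Then $c_0+\mu_1^2t=\bar x^\top D\bar x'$ for a positive definite diagonal matrix $D$. Let $\bar X$ have rows $\bar x_i$. The infinite-width kernel matrix is
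\[
K_\infty=\bar XD\bar X^\top+\nu I+H.
\]
By (F1) and \eqref{eq:off}, with probability $1-o(1)$,
\begin{equation}\label{eq:good}
cnI\preceq\bar X^\top\bar X\preceq CnI,\qquad \norm H\le\nu/2,\qquad K_\infty\succeq\nu I/2.
\end{equation}
Let $\alpha=K_\infty^{-1}Y$, so that $\norm\alpha=O(\sqrt n)$, and let $\beta_\infty=D\bar X^\top\alpha$. The infinite-width interpolator is $f_\infty(x)=\bar x^\top\beta_\infty+\mathbf h(x)^\top\alpha$. Lemma \ref{l:width} shows that
\begin{equation}\label{eq:width}
\Ltwo{f^*-f_\infty}=\tO\big(d^{-1/2}+n/d^{1+q/2}\big).
\end{equation}
The equation $K_\infty\alpha=Y$ reads
\begin{equation}\label{eq:alpha}
Y=\bar X\beta_\infty+\nu\alpha+H\alpha.
\end{equation}
Multiplying by $\bar X^\top$ and using $\bar X^\top\alpha=D^{-1}\beta_\infty$, we obtain
\begin{equation}\label{eq:beta}
\beta_\infty=J(Y-H\alpha),\qquad J=(\bar X^\top\bar X+\nu D^{-1})^{-1}\bar X^\top,\qquad \norm J=O(n^{-1/2}).
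\end{equation}

\begin{proof}[Proof of Lemma \ref{l:gd}]
Here $c_0=0$, $q=3$ and $D=\mu_1^2I/d$. Lemma \ref{l:cubic} gives $\lambda=\tO(d^{-2})$. Since $n\geq d$, we get $\rho=\tO(n/d^2)$, so (G) holds. We have
\[
\hat\beta-JY=(X^\top X+\nu D^{-1})^{-1}\nu D^{-1}\hat\beta,
\]
which has norm $O(d/n)$. By \eqref{eq:off}, both $\norm{JH\alpha}$ and $\Ltwo{\mathbf h^\top\alpha}$ are $\tO(\rho)$. Thus $\Ltwo{f_\infty-f^{\rm lin}}=\tO(d/n+n/d^2)$. The error in \eqref{eq:width} is no larger.
\end{proof}

\subsection{Analysis of clipping, noise and margins}

We control clipping by a leave-one-out argument, as in \cite{BM}, but only for a linear iteration in dimension $d$. We then transfer the result to DP-GD. The transfer uses that a clipped step is a gradient step on a convex loss \cite{Song}, and is therefore non-expansive \cite{HRS}.

\begin{proof}[Proof of Lemma \ref{l:dp}]
\emph{Step 1: normalization.} Put $\psi=\varphi/\sqrt p$, $\Psi=\Phi/\sqrt p$, $K=\Psi\Psi^\top$, $w_t=\sqrt p\,\theta_t$ and $\gamma=2\eta p$. Then $\gamma T=2d\log^2n$ and $\gamma=o(d)$. Since $\norm V=O(\sqrt{p/d})$ and $\phi$ is Lipschitz, $\sup_{\norm x=\sqrt d}\norm{\psi(x)}=O(1)$. The iteration \eqref{eq:dpgd} becomes
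\[
w_{t+1}=\Gamma(w_t)+\zeta_t,\qquad \Gamma(w)=w+\frac\gamma n\Psi^\top\chi(Y-\Psi w).
\]
Here $\chi$ truncates coordinate $i$ at the level $\clip/(2\norm{\varphi(x_i)})\ge c\log^2n$. The accumulated noise $Z_t=\sum_{u<t}\zeta_u$ is independent of the data and of $V$. By \eqref{eq:hyper}, it is an isotropic Gaussian with variance at most $\varsigma^2$ per coordinate, where $\varsigma=\tO(d/(n\bar\varepsilon))$.

Condition (G) holds, as in the previous proof, and $\norm{K_\infty}=O(n/d)$. Lemma \ref{l:width} gives $\norm{K-K_\infty}=\tO(\sqrt n/d)=o(1)$. Therefore
\begin{equation}\label{eq:R}
\norm K=O(n/d),\qquad \norm R=O(1)\quad\text{for }R=K-\mu_1^2XX^\top/d.
\end{equation}
For all $w,w'$ we have $\Gamma(w)-\Gamma(w')=(I-\frac\gamma n\Psi^\top Q\Psi)(w-w')$ for some diagonal $0\preceq Q\preceq I$. Since $\gamma\norm K/n=o(1)$, the map $\Gamma$ is non-expansive.

\emph{Step 2: the linear iteration.} Let $\gamma'=\gamma\mu_1^2/d=o(1)$, and define
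\[
\beta_0=0,\qquad r_t=Y-X\beta_t,\qquad \beta_{t+1}=\beta_t+\frac{\gamma'}nX^\top r_t.
\]
Then $\norm{r_t}\le\sqrt n$ and $\norm{\beta_T-\hat\beta}=\norm{(I-\gamma'\hat\Sigma)^T\hat\beta}=O(e^{-c\log^2n})$.

Let $\beta^{(i)}_t$ be the same iteration with sample $i$ left out of the sum, and let $\hat\Sigma_{-i}=\hat\Sigma-x_ix_i^\top/n$. Its increments are $\gamma'(I-\gamma'\hat\Sigma_{-i})^tX_{-i}^\top Y_{-i}/n$. By (F1), their norms have sum at most $C$, with probability $1-2e^{-d}$ over the other samples. Conditionally on such samples, the triangle inequality shows that $\sum_t|x_i^\top(\beta^{(i)}_{t+1}-\beta^{(i)}_t)|$ has sub-Gaussian norm at most $C$. A union bound over $i$ gives $\max_{i,t}|x_i^\top\beta_t^{(i)}|\le\log n$ with probability $1-o(1)$. Furthermore,
\[
\beta_{t+1}-\beta_{t+1}^{(i)}=(I-\gamma'\hat\Sigma)(\beta_t-\beta_t^{(i)})+\frac{\gamma'}nx_i\big(y_i-x_i^\top\beta_t^{(i)}\big),
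\]
so $|x_i^\top(\beta_t-\beta_t^{(i)})|\le\gamma'T(d/n)(1+\log n)=o(1)$ for $t\le T$. Hence $\norm{r_t}_\infty\le2+\log n$, and $\chi(r_t)=r_t$ for all $t\le T$.

\emph{Step 3: a reference trajectory.} Put $\alpha_t=\frac\gamma n\sum_{u<t}r_u$ and $\bar w_t=\Psi^\top\alpha_t+Z_t$. Then $\beta_t=\mu_1^2X^\top\alpha_t/d$ and $\max_{t\le T}\norm{\alpha_t}=\tO(d/\sqrt n)$. Let
\[
e_t=\Psi\bar w_t-X\beta_t=R\alpha_t+\Psi Z_t.
\]
The mean of $\norm{\Psi Z_t}$ over the noise is at most $\varsigma\norm\Psi_F=O(\varsigma\sqrt n)$. With \eqref{eq:R}, this gives $T^{-1}\sum_{t<T}\norm{e_t}=\tO(\sqrt n\,(d/n+\varsigma))$. By Step 2,
\[
\bar w_{t+1}-\Gamma(\bar w_t)-\zeta_t=\frac\gamma n\Psi^\top\big(\chi(r_t)-\chi(r_t-e_t)\big).
\]
Since $\Gamma$ and $\chi$ are non-expansive,
\begin{equation}\label{eq:wT}
\norm{w_T-\bar w_T}\le\frac\gamma n\norm\Psi\sum_{t<T}\norm{e_t}=\tO\big(\sqrt d\,(d/n+\varsigma)\big).
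\end{equation}

\emph{Step 4: test predictions.} Let $\tilde h(x,x')=\psi(x)^\top\psi(x')-\mu_1^2x^\top x'/d$. Over $V$, it has mean $h(x,x')$ and variance $O(1/p)$. For independent $x,x',V$, \eqref{eq:hmom} therefore gives $\E\tilde h^2\le C(d^{-3}+n^{-2})$. The norm of $\E_x[\psi\psi^\top]$ equals that of the integral operator with kernel $\psi(x)^\top\psi(x')$. Bounding the contribution of $\tilde h$ by its Hilbert--Schmidt norm, we get $\norm{\E_x[\psi\psi^\top]}=O(1/d)$. Finally,
\[
f^p(x)-x^\top\beta_T=\psi(x)^\top(w_T-\bar w_T)+\sum_{i=1}^n\alpha_{T,i}\,\tilde h(x,x_i)+\psi(x)^\top Z_T.
\]
In $L^2$, the first term is $\tO(d/n+\varsigma)$ by \eqref{eq:wT}. By Cauchy--Schwarz, the second is $\tO(\norm{\alpha_T}\sqrt n\,(d^{-3/2}+1/n))=\tO(d^{-1/2}+d/n)$. The third is $\tO(\varsigma)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:margin}]
Let $\beta=\Sigma^{-1}\E[yx]$, which has norm $O(1)$, and let $\bar g=\frac1n\sum_i(y_i-x_i^\top\beta)x_i$. Then $\E\bar g=0$, $\E\norm{\bar g}^2\le d/n$ and $\hat\beta=\beta+\hat\Sigma^{-1}\bar g$. By (F1), $\norm{\hat\Sigma^{-1}-\Sigma^{-1}}=O(\sqrt{d/n})$. Thus, for an independent test point,
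\[
f^{\rm lin}(x)=x^\top\beta+\frac1n\sum_{i=1}^nU_i+\tO(d/n),\qquad U_i=(y_i-x_i^\top\beta)\,x_i^\top\Sigma^{-1}x.
\]
The last term can be absorbed into $u$. Given $x$, the $U_i$ are i.i.d.\ and centered, with variance $v(x)\le Cd$ and third absolute moment at most $Cd^{3/2}$. Fix $\omega>0$. We distinguish three kinds of test points.

If $|x^\top\beta|>1/2$, the conditional probability of $|x^\top\beta+\frac1n\sum_iU_i|\le u$ is $O(d/n)$, by Chebyshev's inequality.

If $v(x)>\omega d$, the Berry--Esseen theorem bounds this probability by
\[
\frac{Cu}{\sqrt{\omega d/n}}+\frac{C}{\omega^{3/2}\sqrt n}=o(1).
\]

Let $A$ be the set of remaining points. If $x'\in A$, then $|y'-x'^\top\beta|\ge1/2$, because $y'=\pm1$. With $Q=\E[1_A(x)\Sigma^{-1/2}xx^\top\Sigma^{-1/2}]$, it follows that
\[
\omega d\,\P(A)\ge\E[1_A(x)v(x)]\ge\frac14\E\big[1_A(x)1_A(x')(x^\top\Sigma^{-1}x')^2\big]=\frac{\norm Q_F^2}4\ge\frac{(\tr Q)^2}{4d}\ge cd\,\P(A)^2.
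\]
So $\P(A)\le C\omega$. Let $d\to\infty$ and then $\omega\to0$.
\end{proof}

\subsection{Analysis of the hard distributions}

\begin{proof}[Proof of Lemma \ref{l:hard}]
The law $P_W$ is unchanged if we flip the sign of $y$ together with the sign of any one block of $x$. It follows that $\E y=0$, that $\E x=\E[yx]=0$, and that $\Sigma$ is block diagonal.

\emph{Step 1: the data assumption.} By a $\chi^2$ tail bound and a net argument, with probability $1-o(1)$,
\begin{equation}\label{eq:W}
\max_l\norm{W_l}^2\le2N,\qquad \max_{\norm{u_1}=\dots=\norm{u_{q-1}}=1}\norm{W(u_1\otimes\dots\otimes u_{q-1})}\le C\sqrt d.
\end{equation}
Fix such a $W$. By construction $\norm x^2=d$, and the blocks $a_j$ are isotropic and sub-Gaussian. Write $b=\bar b+e$ with $\bar b=y\tanh\xi$. Given $y$ and the $a_j$, the coordinates of $e$ are independent, centered and bounded, so $e$ is sub-Gaussian. For a unit vector $u$, the map $a_1\mapsto u^\top\tanh\xi$ is odd. By \eqref{eq:W} its Lipschitz constant is at most $Cs\sqrt N\le C$. Thus $\bar b$ is sub-Gaussian by (F4), and so is $x$. Finally,
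\[
\E[bb^\top]\succeq\operatorname{diag}\big(\E\cosh^{-2}\xi_l\big)\succeq cI,
\]
because $\E\xi_l^2=s^2\norm{W_l}^2\le2$. This proves (a).

\emph{Step 2: $\lambda=\tO(s^2)$.} For $q=3$ this is Lemma \ref{l:cubic}. For $q=2$, that lemma handles the degrees $l\geq3$, since $d^{-2}\le s^2$. The remaining kernel is $t^2-1/d=\langle xx^\top-I,x'x'^\top-I\rangle/d^2$. Its operator norm is
\[
d^{-2}\sup\big\{\E(x^\top Ax-\tr A)^2:\ A=A^\top,\ \norm A_F=1\big\}.
\]
Split $A$ into blocks according to $x=(a,b)$, and let $A'$ be the off-diagonal part of $A_{22}$. Since $b_l^2=1$,
\[
x^\top Ax-\tr A=\big(a^\top A_{11}a-\tr A_{11}\big)+\big(2a^\top A_{12}e+e^\top A'e\big)+\bar b^\top\big(2A_{12}^\top a+A'(b+e)\big).
\]
The first term has second moment $O(1)$ by the Poincar\'e inequality on the sphere. So does the second, by the conditional independence of the $e_l$. In the third, $\norm{\bar b}\le\norm\xi\le Csd$. The other factor has mean squared norm $O(1)$, because $a$, $b$ and $e$ have bounded second-moment matrices. The operator norm is therefore at most $C(1+s^2d^2)/d^2=O(s^2)$.

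\emph{Step 3: the label is an approximate eigenfunction of $h$.} Let $g(x)=\E_{x',y'}[y'h(x,x')]$. Expand $(x^\top x')^l$ in the $q$ inner products between corresponding blocks. By the sign symmetry, only monomials that are odd in each of these inner products contribute to $g$. So $l\in\{q,q+2,\dots\}$. The degrees $l\ge q+2$ contribute at most $C\E_{x'}|t|^{q+2}=O(d^{-1-q/2})$, which is $o(s^2)$ by \eqref{eq:s}. Put $M(w)=\E_z[z\tanh(sw^\top z)]$ for $w\in\R^N$. We obtain, uniformly in $(x,y)$,
\begin{equation}\label{eq:S}
y\,g(x)=\frac{q!\,\mu_q^2}{d^q}\,S+o(s^2),\qquad S=\sum_{l=1}^m yb_l\,z^\top M(W_l).
\end{equation}
To estimate $S$, let $W$ be Gaussian again and condition on $(y,z)$. The pairs $(W_l,b_l)$ are then i.i.d. The conditional mean and second moment of each summand are
\[
\E_{W_1}\big[\tanh(sW_1^\top z)\,z^\top M(W_1)\big]\qquad\text{and}\qquad\E_{W_1}\big(z^\top M(W_1)\big)^2.
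\]
Neither depends on $z$, by invariance under rotations of each block $a_j$. Averaging over $z$ shows that both equal $\tau:=\E\norm{M(W_1)}^2$.

Bessel's inequality gives $\norm{M(w)}^2\le\E_z\tanh^2(sw^\top z)\le s^2\norm w^2$, so $\tau\le s^2N$. On the other hand, $\xi_1\sim\mathcal N(0,s^2N)$ with $s^2N\le1$, so
\[
\sqrt{N\tau}\ge\E\langle W_1,M(W_1)\rangle=s^{-1}\E[\xi_1\tanh\xi_1]\ge csN.
\]
Thus $m\tau=\Theta(s^2d^q)\to\infty$, while $\E(S-m\tau)^2\le m\tau$. By Markov's inequality, uniformly over a set of matrices $W$ of probability $1-o(1)$,
\begin{equation}\label{eq:eigen}
\Ltwo{g-\lambda_0y}=o(\lambda_0),\qquad \lambda_0:=q!\,\mu_q^2\,m\tau/d^q=\Theta(s^2).
\end{equation}

\emph{Step 4: the interpolator.} Fix $W$ satisfying \eqref{eq:W} and \eqref{eq:eigen}, and put $\kappa=n\lambda_0=\Theta(ns^2)$. By Step 2 and \eqref{eq:s}, $\rho=\tO(\kappa)$ and $\kappa\ll1$, so (G) holds.

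Given $x$, the sum $\mathbf h(x)^\top Y$ has mean $ng(x)$ and variance at most $Cn/d^q=o(\kappa^2)$. The same holds for $(HY)_i$ given $(x_i,y_i)$, with $n-1$ in place of $n$. By \eqref{eq:eigen},
\begin{equation}\label{eq:HY}
\Ltwo{\mathbf h^\top Y-\kappa y}=o(\kappa),\qquad \norm{HY-\kappa Y}=o(\kappa\sqrt n).
\end{equation}
Since $\E[y\bar x]=0$, we have $\E\norm{\bar X^\top Y}^2\le n(d+1)$. Hence
\begin{equation}\label{eq:JY}
\norm{JY}=\tO(\sqrt{d/n})=o(\kappa).
\end{equation}
In case (i), this is the step that requires $n\gg d^{5/3}$. Now \eqref{eq:beta} and \eqref{eq:off} give $\norm{\beta_\infty}=\tO(\kappa)$, and \eqref{eq:alpha} gives $\norm{\nu\alpha-Y}=\tO(\kappa\sqrt n)$. By \eqref{eq:off}, replacing $\mathbf h^\top Y$ by $\nu\mathbf h^\top\alpha$ and $HY$ by $\nu H\alpha$ in \eqref{eq:HY} adds errors $\tO(\kappa^2)$ and $\tO(\kappa^2\sqrt n)$. Therefore
\[
\Ltwo{\nu\mathbf h^\top\alpha-\kappa y}=o(\kappa),\qquad \norm{\nu H\alpha-\kappa Y}=o(\kappa\sqrt n).
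\]
Returning to \eqref{eq:beta},
\[
\nu\beta_\infty=(\nu-\kappa)JY-J(\nu H\alpha-\kappa Y)
\]
has norm $o(\kappa)$. Thus $\Ltwo{\nu f_\infty-\kappa y}=o(\kappa)$. The error in \eqref{eq:width} is also $o(\kappa)$, by \eqref{eq:s} and $d^{-1/2}\le\sqrt{d/n}$. The lemma follows with $\Lambda=\nu/\kappa$.
\end{proof}

\subsection{Analysis of arbitrary private learners}\label{sec:lower}

\begin{proof}[Proof of Lemma \ref{l:lower}]
The density of $P_W$ with respect to $P_0$ and its score are
\[
\pi_W(x,y)=\prod_{l=1}^m\frac{e^{yb_l\xi_l}}{\cosh\xi_l},\qquad \mathsf S_W(x,y)=\nabla_W\log\pi_W(x,y)=s\,(yb-\tanh\xi)z^\top.
\]
Under $P_W$ the score is centered. It satisfies $\norm{\mathsf S_W}_F\le2sd^{q/2}$ and, for every matrix $U$ with rows $U_l$,
\begin{equation}\label{eq:fisher}
\E_{P_W}\langle U,\mathsf S_W\rangle^2=s^2\sum_l\E\big[\cosh^{-2}(\xi_l)\,(U_l^\top z)^2\big]\le s^2\norm U_F^2.
\end{equation}
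For bounded $g$ we have $\nabla_W\cor_W(g)=\E_{P_W}[y\,g(x)\,\mathsf S_W]$. So, by \eqref{eq:fisher},
\begin{equation}\label{eq:grad}
\norm{\nabla_W\cor_W(g)}_F\le s\norm g_{L^2(P_W)}.
\end{equation}
Also $\cor_{-W}(g)=-\cor_W(g)$, so $\cor_W(g)$ has mean zero over $W$.

\emph{Proof of \eqref{eq:dplower}.} For $|g|\le1$, put $F_g(W)=\cor_W(g)^2$. Then $\norm{\nabla F_g}_F\le2s$, and $\E F_g\le s^2$ by the Gaussian Poincar\'e inequality. For a fixed dataset $\mathcal D$ and a fixed $g$, apply (F5) to $F_g$ and to the likelihood $W\mapsto\prod_i\pi_W(x_i,y_i)$. Then integrate over $\mathcal D\sim P_0^n$ and $g\sim\mathcal A(\mathcal D)$. This gives
\begin{equation}\label{eq:cov}
\E F_{\mathcal A(\mathcal D)}(W)\le s^2+\int_0^1\sum_{i=1}^n\E\big\langle\nabla F_{\mathcal A(\mathcal D)}(W^{(t)}),\,\mathsf S_W(x_i,y_i)\big\rangle\,dt.
\end{equation}
Here $\mathcal D\sim P_W^n$ on both sides, and $W^{(t)}=tW+\sqrt{1-t^2}\,W'$ for an independent copy $W'$ of $W$.

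Fix $W,W',t,i$, and call the inner product $Z$. Define $Z'$ in the same way, except that $\mathcal A$ is run with sample $i$ replaced by an independent copy. Its output is then independent of $(x_i,y_i)$. So $\E Z'=0$, and $\E|Z'|\le2s^2$ by \eqref{eq:fisher}. Hence $\E Z'_+=\E Z'_-\le s^2$. Both $|Z|$ and $|Z'|$ are at most $B=4s^2d^{q/2}$. Applying the definition of DP to the level sets of $Z_\pm$, conditionally on all the samples, gives
\[
\E Z_+\le e^\varepsilon\E Z'_++\delta B,\qquad \E Z_-\ge e^{-\varepsilon}\big(\E Z'_--\delta B\big).
\]
Thus $\E Z\le2s^2\sinh\varepsilon+2\delta B$. Substituting in \eqref{eq:cov} proves \eqref{eq:dplower}.

\emph{Proof of \eqref{eq:vc}.} We use the rotation argument of Maurey and Pisier \cite{Pisier}. Along the path $W\sin\vartheta+W'\cos\vartheta$, $\vartheta\in[0,\pi/2]$, the position and the velocity are independent standard Gaussian matrices. By Jensen's inequality and integration along this path,
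\[
\E\sup_g|\cor_W(g)|\le\E\sup_g|\cor_W(g)-\cor_{W'}(g)|\le\frac\pi2\,\E\sup_g\big|\langle\nabla_W\cor_W(g),W'\rangle\big|.
\]
Given $W$, the last expression is the supremum of a Gaussian process. By \eqref{eq:grad}, its variances are at most $s^2$ and its canonical metric is at most $s\norm{g-g'}_{L^2(P_W)}$. Under any probability measure, $\mathcal G$ has $L^2$ covering number at most $(C/u)^{Cv}$ at scale $u\le2$ \cite[Theorem 8.3.18]{V18}. Dudley's inequality now gives \eqref{eq:vc}.
\end{proof}

We end with three consequences of the proofs.

\paragraph{GD below the threshold.}
Take the family with $q=3$, and let Assumption \ref{a:act} hold. Since $\E[yx]=0$, we have $\norm{\hat\beta}=\tO(\sqrt{d/n})$. Lemma \ref{l:gd} then gives $\mathcal R(f^*)=1+o(1)$ for all $d\ll n\ll d^2$. If $n\ll d^{5/3}$, then $f^*$ classifies like a halfspace, by \eqref{eq:agree}. So its accuracy is $1/2+o(1)$, by \eqref{eq:vc} with $v=d$.

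\paragraph{The private threshold is $d^2$.}
For $q=3$ and $\bar\varepsilon=O(1)$, release $\hat M=\frac1n\sum_iy_ib^{(i)}z^{(i)\top}$, where $b^{(i)},z^{(i)}$ are computed from $x_i$, after adding Gaussian noise of standard deviation $Cd^{3/2}/(n\bar\varepsilon)$ to each entry. This is $(\varepsilon,\delta)$-DP. The margin $y\,b^\top\hat Mz$ differs from the quantity $S=\Theta(d)$ in \eqref{eq:S} by an error with second moment $O(d^3/n+d^6/(n\bar\varepsilon)^2)$. The accuracy is therefore $1-o(1)$ once $n\bar\varepsilon\gg d^2$.

\paragraph{Smaller budgets.}
Under Assumptions \ref{a:data}--\ref{a:scale}, with binary labels and $n\ll d^{5/3}$, the accuracy of GD can be matched for every $\varepsilon\gg d/n$, even with $\delta=0$, if running time is ignored. Take a $1/n$-net of the unit sphere with at most $(3n)^d$ points. By Lemmas \ref{l:gd} and \ref{l:margin}, one of the corresponding halfspaces has accuracy $\Acc(f^*)+o(1)$. The exponential mechanism, applied to the empirical accuracy, selects a halfspace within $\tO(\sqrt{d/n}+d/(n\varepsilon))$ of the best one in the net \cite{KLNRS}.

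\section{Concluding remarks}

Under the assumptions of \cite{BM} on the data and the activation, privacy is free in loss up to $n=d^2$. When $\mu_3\neq0$, it is guaranteed to be free in accuracy only up to $n=d^{5/3}$. This does not contradict the conjecture of \cite{BM} that DP-GD matches the test loss of GD on every plateau. It shows that matching the loss can coexist with a gap between chance-level and perfect accuracy.

The results have some limits. They are asymptotic, and they do not resolve the behavior within polylogarithmic factors of the thresholds. They hold with probability $1-o(1)$, whereas \cite{BM} gives an explicit failure probability. The hard distributions are constructed for the purpose, and we do not claim that they explain the gaps observed on image data. Finally, when $\mu_2=\mu_3=0$, Theorem \ref{thm:free} still applies (if $\mu_0=0$) but Theorem \ref{thm:notfree} does not. We do not know the threshold for such activations.

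{\small
\begin{thebibliography}{99}
\bibitem{Abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar and L. Zhang. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem{AT} R. J. Adler and J. E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{BLSM} S. Bombari, J. Luo, I. Seroussi and M. Mondelli. High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
\bibitem{BM} S. Bombari and M. Mondelli. Privacy for free in the overparameterized regime. arXiv:2410.14787.
\bibitem{Brown} G. Brown, M. Bun, V. Feldman, A. Smith and K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}, 2021.
\bibitem{BUV} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem{CWZ} T. T. Cai, Y. Wang and L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
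\bibitem{CS} J. Chen and D. Sanz-Alonso. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.
\bibitem{DHPT} I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.
\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{DTZ} C. Dwork, P. Tankala and L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.
\bibitem{EK} N. El Karoui. The spectrum of kernel random matrices. \emph{Annals of Statistics}, 2010.
\bibitem{FKL} V. Feldman, G. Kornowski and X. Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855.
\bibitem{GMMM} B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 2021.
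\bibitem{HRS} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{KLNRS} S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 2011.
\bibitem{KRM} C. Kaushik, J. Romberg and V. Muthukumar. A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.
\bibitem{McRae} A. D. McRae, S. Karnik, M. A. Davenport and V. Muthukumar. Harmless interpolation in regression and classification with structured features. \emph{AISTATS}, 2022.
\bibitem{MMM} S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Applied and Computational Harmonic Analysis}, 2022.
\bibitem{Muthu} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? \emph{JMLR}, 2021.
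\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, 1986.
\bibitem{SWZC} Z. Shi, P. Wang, C. Zhang and Y. Cao. Towards understanding generalization in DP-GD: a case study in training two-layer CNNs. arXiv:2511.22270.
\bibitem{Song} S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. \emph{AISTATS}, 2021.
\bibitem{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WZ} Z. Wang and Y. Zhu. Overparameterized random feature regression with nearly orthogonal data. arXiv:2211.06077.
\bibitem{XC} R. Xu and K. Chen. Differential privacy in two-layer networks: how DP-SGD harms fairness and robustness. arXiv:2603.04881.
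\end{thebibliography}
}

\appendix

\section{Auxiliary Lemmas}\label{app}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] For $n\ge d$ i.i.d.\ vectors in $\R^d$ with sub-Gaussian norm $O(1)$, the empirical second-moment matrix is within $C\sqrt{d/n}$ of its mean in operator norm, with probability at least $1-2e^{-d}$ \cite[Remark 5.40]{V12}.

\item[(F2)] (Rudelson's inequality \cite[Theorem 5.48]{V12}.) Let $u_1,\dots,u_r$ be i.i.d.\ vectors in a separable Hilbert space of dimension $r'\le\infty$. Put $A=\norm{\E[u_1\otimes u_1]}$ and $B=r^{-1}\log(2\min\{r,r'\})\,\E\max_i\norm{u_i}^2$. Then
\[
\E\Big\|\frac1r\sum_iu_i\otimes u_i-\E[u_1\otimes u_1]\Big\|\le C\big(\sqrt{AB}+B\big).
\]
In particular, $\E\norm{\sum_iu_i\otimes u_i}\le Cr(A+B)$. The case $r'=\infty$ follows by finite-dimensional approximation.

\item[(F3)] If $x\in\R^d$ has sub-Gaussian norm $O(1)$ and coordinates $x^{(j)}$, and $B_1,\dots,B_d$ are symmetric $d\times d$ matrices, then
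\[
\Big(\E\Big\|\sum_jx^{(j)}B_j\Big\|^4\Big)^{1/4}\le C\sqrt{\log d}\,\Big\|\sum_jB_j^2\Big\|^{1/2}.
\]
This combines Talagrand's comparison inequality with the Gaussian matrix Khintchine inequality \cite[Sections 8.6 and 5.4]{V18}. It does not require independent coordinates.

\item[(F4)] After centering, an $L$-Lipschitz function of a standard Gaussian vector, or of a uniform point on the sphere of radius $\sqrt k$ in $\R^k$, has sub-Gaussian norm at most $CL$ \cite[Theorems 5.2.2 and 5.1.4]{V18}.

\item[(F5)] Let $W,W'$ be independent standard Gaussian vectors, and let $F,G$ be smooth and bounded, with bounded gradients. Then \cite[Lemma 2.1.4]{AT}
\[
\operatorname{Cov}(F(W),G(W))=\int_0^1\E\big\langle\nabla F(tW+\sqrt{1-t^2}\,W'),\nabla G(W)\big\rangle\,dt.
\]
\end{enumerate}

The notation below is that of Section \ref{sec:interp}.

\begin{lemma}\label{l:cubic}
Under Assumption \ref{a:data}, the integral operator with kernel $\sum_{l\ge3}\mu_l^2(x^\top x'/d)^l$ has norm $O(d^{-2}\log^3d)$.
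\end{lemma}

\begin{proof}
The terms with $l\ge4$ sum to at most $Ct^4$ in absolute value, so their Hilbert--Schmidt norm is $O(d^{-2})$. The operator with kernel $(x^\top x')^3$ has norm $\sup_A\E\langle A,x^{\otimes3}\rangle^2$, where the supremum is over symmetric tensors with $\norm A_F=1$. It remains to bound this by $Cd\log^3d$.

Let $A_1,\dots,A_d$ be the slices of $A$, and put
\[
L=\Big(\sum_jA_j^2+\frac Id\Big)^{1/2},\qquad B_j=\int_0^\infty e^{-rL}A_je^{-rL}\,dr.
\]
Then $\norm L_F^2=2$, $L\succeq I/\sqrt d$ and $A_j=LB_j+B_jL$. For a unit vector $u$, Minkowski's inequality and $\sum_jA_j^2\preceq L^2$ give
\[
\Big(\sum_j\norm{B_ju}^2\Big)^{1/2}\le\int_0^\infty\norm{e^{-rL}}\,\norm{Le^{-rL}}\,dr\le\int_0^\infty e^{-r/\sqrt d}\min\{\sqrt2,1/r\}\,dr\le C\log d.
\]
By (F3), $B(x)=\sum_jx^{(j)}B_j$ satisfies $(\E\norm{B(x)}^4)^{1/2}\le C\log^3d$. Expanding in an eigenbasis of $L$ gives $(\E\norm{Lx}^4)^{1/2}\le C\norm L_F^2$. Finally,
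\[
|\langle A,x^{\otimes3}\rangle|=2|x^\top LB(x)x|\le2\sqrt d\,\norm{Lx}\,\norm{B(x)},
\]
and the claim follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{l:off}
Let Assumptions \ref{a:data} and \ref{a:scale} hold, and let $\phi$ be Lipschitz. Then \eqref{eq:off} holds.
\end{lemma}

\begin{proof}
Let $G$ be the Gram matrix of the functions $h_i=h(\cdot,x_i)\in L^2$. Then $\norm G=\norm{\sum_ih_i\otimes h_i}$, and $\E[h_i\otimes h_i]$ is the square of the integral operator with kernel $h$. By (F2) and \eqref{eq:hmom},
\[
\E\norm G\le Cn\lambda^2+\tO(d^{-q})=\tO(\rho^2/n).
\]
Since $\Ltwo{\mathbf h^\top u}^2=u^\top Gu$, this proves the second bound in \eqref{eq:off}.

For $I\subseteq[n]$, let $H_I$ keep the entries of $H$ in $I\times I^c$ and set the others to zero. Then $H$ is four times the average of $H_I$ over all subsets $I$. Fix $I$ and condition on $(x_j)_{j\notin I}$. The rows of $H_I$ indexed by $I$ are i.i.d., and their second-moment matrix is a principal submatrix of $G$, padded with zeros. Their squared norms are at most $n\max_{i\ne j}h(x_i,x_j)^2$. By (F2) and \eqref{eq:hmom},
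\[
\E\norm{H_I}^2\le Cn\,\E\norm G+\tO(n/d^q)=\tO(\rho^2).
\]
Averaging over $I$ gives $\E\norm H=\tO(\rho)$.
\end{proof}

The first bound in the next lemma is a variant of \cite[Lemma C.4]{BM}; see also \cite{WZ}.

\begin{lemma}\label{l:width}
Let (G) hold, and put $K=\Phi\Phi^\top/p$ and $\Delta=K_\infty^{-1/2}KK_\infty^{-1/2}-I$. Then $\norm\Delta=\tO(n^{-1/2})$, and \eqref{eq:width} holds.
\end{lemma}

\begin{proof}
Condition on training data satisfying \eqref{eq:good}. Let $v_j$ be the rows of $V$. The vectors $u_j=K_\infty^{-1/2}\phi(Xv_j)$ are i.i.d.\ and isotropic, with $\norm{u_j}^2\le Cn(1+\norm{v_j}^2)$. Since $\Delta=\frac1p\sum_ju_ju_j^\top-I$, (F2) applies with $A=1$ and $B\le Cn\log n\log p/p=\tO(1/n)$. This proves the first claim.

For a test point $x$, let $k(x)=\Phi\varphi(x)/p$, $k_\infty(x)=\E_Vk(x)$ and $w(x)=K_\infty^{-1}k_\infty(x)$. Then $f^*(x)=k(x)^\top K^{-1}Y$ and $f_\infty(x)=w(x)^\top Y$. The vector $\omega=\bar X(\bar X^\top\bar X)^{-1}\bar x$ has norm $O(\sqrt{d/n})$, and
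\[
k_\infty(x)=\bar XD\bar x+\mathbf h(x)=(K_\infty-\nu I-H)\,\omega+\mathbf h(x).
\]
By \eqref{eq:good}, $\sqrt{n/d}\,\norm{w(x)}\le CL(x)$, where $L(x)=1+\sqrt{n/d}\,\norm{\mathbf h(x)}$. By \eqref{eq:hmom},
\begin{equation}\label{eq:L}
\Ltwo L\le C\big(1+n/d^{(q+1)/2}\big).
\end{equation}

Define
\[
e_j=\phi(v_j^\top x)-w(x)^\top\phi(Xv_j),\qquad \Xi(x)=\frac1p\sum_{j=1}^pe_ju_j=K_\infty^{-1/2}\big(k(x)-Kw(x)\big),
\]
and put $\tilde Y=K_\infty^{-1/2}Y$, which has norm $O(\sqrt n)$. Then $f^*(x)-f_\infty(x)=\Xi(x)^\top(I+\Delta)^{-1}\tilde Y$. When $\norm\Delta\le1/2$, it follows that
\begin{equation}\label{eq:split}
|f^*(x)-f_\infty(x)|\le|\Xi(x)^\top\tilde Y|+2\norm{\Xi(x)}\,\norm\Delta\,\norm{\tilde Y}.
\end{equation}
By the definition of $w(x)$, the summands $e_ju_j$ are centered, and $\E_Ve_j^2\le\E_V\phi(v_j^\top x)^2=O(1)$. For any $a\in\R^n$, the variable $a^\top\phi(Xv_j)$ is a $C\sqrt{n/d}\,\norm a$-Lipschitz function of the standard Gaussian vector $\sqrt d\,v_j$. Applying (F4) with $a=w(x)$ and with $a=\alpha$, and using the bound on $\norm{u_j}$, we get
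\[
(\E_Ve_j^4)^{1/4}\le CL(x),\qquad \big(\E_V(u_j^\top\tilde Y)^4\big)^{1/4}\le\frac{Cn}{\sqrt d},\qquad (\E_V\norm{u_j}^4)^{1/4}\le C\sqrt n.
\]
By independence, Cauchy--Schwarz and $p=\Omega(n^2)$,
\[
\E_V\big(\Xi(x)^\top\tilde Y\big)^2\le\frac{CL(x)^2}d,\qquad \E_V\norm{\Xi(x)}^2\le\frac{CL(x)^2}n.
\]
Integrate these bounds over $x$ and substitute them in \eqref{eq:split}. This gives
\[
\Ltwo{f^*-f_\infty}=\tO\big(\Ltwo L\,(d^{-1/2}+n^{-1/2})\big),
\]
and \eqref{eq:L} yields \eqref{eq:width}.
\end{proof}

\end{document}
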